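# Post the Closing Price: Temporally Fair Competitive Mechanisms for Repeated Regularized Online Allocation with Small Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Competitive mechanisms for online allocation raise prices as resources are used, so late arrivals fare worse than early ones. We show that this disadvantage can be removed at little or no cost in competitive ratio when agents are small and the market is repeated over many periods of adversarial arrivals. Our mechanism posts prices, collects valuation reports, is truthful for agents who take part once, and never exceeds a hard cap. Over the periods, all arrival positions see asymptotically the same distribution of price vectors.

Let $\alpha^*$ be the best ratio of any online algorithm, with no fairness or incentive constraint, for marginal values in $[L,U]$. Up to an additive loss per period that vanishes with the agents' size, we prove three results. (1) If $L=0$, the best fair ratio equals $\alpha^*$ for every monotone convex regularizer with bounded supply, separable or not. (2) If $L>0$, it is at most $\alpha^*+1$ for every cap-and-penalize regularizer with per-step constraints, and at most $\alpha^*+\frac13$ for a single resource. (3) For a single hard cap with $0<L<U$, we determine it exactly, and the constant $\frac13$ cannot be improved. For any known, finitely supported distribution of arrival sequences, the same upper bounds hold in one period with exactly equal price distributions.

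## 1 Introduction

In online allocation, a supplier serves agents one at a time without knowing future demand. The standard solution is a posted price that increases with utilization. Such prices give optimal competitive ratios for online knapsack [Chakrabarty *et al.*, 2008], online assignment [Ma and Simchi-Levi, 2020], and allocation with production costs [Huang and Kim, 2015; Tan *et al.*, 2020]. [Alaviyar *et al.*, 2025] extend them to the Cap-and-Penalize (CNP) regularizer, which models carbon pricing by a soft cap, a convex penalty and a hard cap.

Increasing prices reward agents for coming first. A driver who reaches a charging station late every day always faces that day's highest prices. [Alaviyar *et al.*, 2025] call this the problem of *temporal fairness* and leave it open. Fixing one price for the whole day does not solve it: late agents may find the resource sold out, and under convex costs the competitive ratio can become arbitrarily worse [Sun *et al.*, 2024].

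This paper asks that all positions in the arrival order face the *same distribution of prices*, where an unavailable resource counts as prohibitively priced. An agent of any fixed type then has the same average allocation, payment and utility at every position. In one adversarial period, this requirement rules out any finite ratio, even for a single hard cap (Remark 2). Markets such as charging stations, however, reopen every day. We show that repetition makes fairness compatible with optimal or nearly optimal ratios, with no statistical relation assumed between days.

| Papers | Arrivals | Supply | Fairness | Ratio |
|---|---|---|---|---|
| [Alaviyar *et al.*, 2025] | Adversarial | CNP | None | Optimal without per-step constraints |
| [Sun *et al.*, 2024] | Adversarial | Capacities, or one convex cost | One price until sold out | Optimal for capacities; suboptimal for convex costs |
| [Arsenis and Kleinberg, 2022] | Known, independent | One item | Selection independent of arrival order | $2$ |
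| This paper (small agents) | Repeated adversarial, or known and correlated | Any convex regularizer, $L=0$ | Equal price distributions | $\alpha^*$ |
| | | CNP, per-step constraints | | At most $\alpha^*+1$ |
| | | One resource | | At most $\alpha^*+\frac13$; exact for a hard cap |

Table 1: Guarantees on fairness across arrival times. Our ratios are defined in Section 2.3.

### 1.1 Main Results, Techniques, and Insights

Let $\alpha_{\rm fair}$ be the best ratio of a temporally fair posted-price mechanism, in the limit of small agents and many periods.

- **Fairness is free when there is no value floor.** If $L=0$, any $\alpha$-competitive algorithm can be turned into a truthful, fair mechanism with the same ratio. Hence $\alpha_{\rm fair}=\alpha^*$, including for non-separable regularizers whose optimal ratio has no known formula (Theorems 1 and 2).
- **A value floor costs at most an additive constant.** For CNP regularizers, $\alpha_{\rm fair}\le\alpha^*+1$ (Theorem 3). For one resource, $\alpha_{\rm fair}\le\alpha^*+\frac13$. For one hard cap with $\ell=\ln(U/L)>0$, where $\alpha^*=1+\ell$, Theorem 4 gives
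$$\alpha_{\rm fair}=1+\ell+\frac{1}{1+2\ell+2\sqrt{1+\ell+\ell^2}}. \tag{1}$$

The main insight is that a primal-dual analysis only needs each agent to obtain her utility at the *closing price*, the price reached at the end of the period. The discount given to early agents is slack. We therefore post a random forecast of the closing price to every agent.

The forecast must stay above the current price, or the caps could fail. It must ignore the agent's own valuation, although that valuation may predict the closing price. It must also be accurate even though it affects the closing price. We meet these requirements with two coupled learning processes, one within periods and one across them.

### 1.2 Related Work

**Online allocation with regularizers.** [Huang and Kim, 2015] characterize the optimal ratio for separable convex costs, and [Tan *et al.*, 2020] treat one resource with both costs and a capacity. Non-separable costs are studied in [Azar *et al.*, 2016; Alaviyar *et al.*, 2025]. None of these works imposes temporal fairness. Section 3.2 builds on the idea, used in the lower bound of [Huang and Kim, 2015], of reading prices off an algorithm's response to increasing values. Reductions from online algorithms to truthful mechanisms go back to [Awerbuch *et al.*, 2003].

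**Fairness across arrival times.** [Buchbinder *et al.*, 2014] equalize selection probabilities across positions in the secretary problem. [Arsenis and Kleinberg, 2022] show that the single-item prophet inequality survives time-independent fairness, which is the closest analogue of our results. [Aminian *et al.*, 2026] study stationary contention resolution for Bayesian allocation. These works use stochastic inputs. For adversarial inputs, [Sun *et al.*, 2024] find optimal static prices, which equalize payments but not availability.

**Forecasting.** [Kesselheim *et al.*, 2026] design online algorithms by tracking or sampling the posterior of the offline solution. We instead forecast the mechanism's own final price. Our tools are exponential weights [Freund and Schapire, 1997], hints known before each round [Rakhlin and Sridharan, 2013], and the betting approach to calibration [Foster and Vohra, 1998; Vovk *et al.*, 2005]. The tools are standard. To our knowledge, the resulting bounds on the cost of temporal fairness are new.

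## 2 Problem Statement

For $x\in\mathbb R_+^T$, write $|x|=\sum_t x_t$. Inequalities between vectors are coordinatewise.

### 2.1 The Model

**Agents and Valuations.** There are $T$ divisible resources, called slots. Agent $n$ has a private type $(X_n,v_n)$, consisting of a set of bundles $X_n\subset\mathbb R_+^T$ and a valuation on it. Her *size* is $\max_{x\in X_n}|x|$. On arrival she irrevocably receives some $x_n\in X_n$.

**Regularized Supply.** A total allocation $u=\sum_n x_n$ costs $g(u)$. The regularizer $g$ is finite exactly on a set $Y$, and $u\in Y$ must always hold. Social welfare is $W=\sum_n v_n(x_n)-g(u)$, and OPT is its offline maximum. Define
$$v_n^*(p)=\max_{x\in X_n}\{v_n(x)-p\cdot x\},\qquad g^*(p)=\max_{y\in Y}\{p\cdot y-g(y)\}.$$
For every price vector $p$, adding and subtracting payments gives
$$\mathrm{OPT}\le\sum_n v_n^*(p)+g^*(p). \tag{2}$$

**Periods and Mechanisms.** There are $K$ periods, and supply is renewed in each. A period has $N$ positions, with unused positions filled by null agents ($X_n=\{0\}$). An adversary chooses each type knowing the entire past, but before that agent's price is drawn.

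A *posted-price mechanism* draws a price vector $p\ge0$ without using the current agent's report. It gives her a bundle maximizing her reported utility and charges $p\cdot x_n$. Truthful reporting is thus optimal in every transaction. We treat each arrival as a separate strategic agent.

### 2.2 Illustrating Examples

- **Cap-and-penalize.** Let $R$ be convex, continuous and nondecreasing on $[0,C]$, with $R(0)=0$. Set $g(y)=R(|y|)$ when $|y|\le C$ and $y_t\le c_t$ for all $t$, and $g(y)=\infty$ otherwise. We call this a *CNP regularizer*. It includes those of [Alaviyar *et al.*, 2025] with positive carbon intensities, once each slot is measured in units of emissions. There $C$ is the hard cap, and $R$ vanishes up to the soft cap.
- **Production costs.** The function $g$ may be any monotone convex cost of joint production over a bounded range. Its gradient need not be monotone.

### 2.3 Fairness and Competitive Ratios

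An online algorithm is *$\alpha$-competitive* if $\alpha\,\mathbb E[W]\ge\mathrm{OPT}$ on every finite one-period instance. It may randomize and see true types, and agents may have any size. Let $\alpha^*$ be the infimum of such $\alpha\ge1$.

For a repeated mechanism, let $\mu_n$ be the empirical distribution of the $K$ price vectors posted at position $n$. Its *unfairness* is the largest total variation distance between two positions:
$$\Gamma=\max_{n,n'}\|\mu_n-\mu_{n'}\|_{\rm TV}.$$

**Definition 1 (FAIR RATIO).** *The fair ratio $\alpha_{\rm fair}$ is the infimum of all $\alpha\ge1$ with the following property. For every $\varepsilon>0$ there is $d>0$ such that, for every $N$ and all large $K$, some posted-price mechanism guarantees*
$$\mathbb E[\Gamma]\le\varepsilon\qquad\text{and}\qquad\mathbb E\sum_{k=1}^K(\mathrm{OPT}_k-\alpha W_k)\le\varepsilon K$$
*against every adversary whose agents have size at most $d$.*

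### 2.4 Assumptions

**Assumption 1 (VALUATIONS).** *Each $X_n$ is nonempty, compact, convex and downward closed. Each $v_n$ is concave with $v_n(0)=0$. For known $0\le L\le U$ with $U>0$,*
$$L|x-x'|\le v_n(x)-v_n(x')\le U|x-x'|\qquad\text{for all }x'\le x\text{ in }X_n.$$

**Assumption 2 (REGULARIZER).** *The function $g$ is convex and nondecreasing, with $g(0)=0$. It is continuous on the compact set $Y$, and $|y|\le C$ on $Y$.*

**Assumption 3 (ADMISSIBLE TYPES).** *Types come from a fixed class and may arrive in any order. The class contains the null agent and every linear agent who wants a bounded amount of one slot at a unit value in $[L,U]$. With $(X,v)$, it contains $(X/m,\,v(m\,\cdot)/m)$ for each integer $m\ge1$.*

The agents of [Alaviyar *et al.*, 2025] satisfy these assumptions when advance reservations are allowed, so that their time windows may come in any order. The benchmark $\alpha^*$ refers to this setting.

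## 3 Optimal Fair Mechanism for Convex Regularizers

Fix a size bound $d$ small enough that
$$\xi:=\sqrt{\tfrac dC\,(T+1)\ln\!\big(\tfrac Cd+2\big)}\le1.$$
Then $d\le C$ and $dT\le C\xi$. Moreover, $\xi\to0$ as $d\to0$.

### 3.1 CPM: How It Works

The Closing-Price Mechanism (CPM) has three inputs. A ladder specifies which prices are safe, credits keep track of welfare, and tests keep track of fairness.

**Definition 2 (LADDER).** *A ladder is a partially ordered set $Z$ of $G\le(C/d+2)^{T+1}$ states, with price vectors $\pi(z)$, together with a rule that computes base states $b_0\le b_1\le\dots\le b_N$ from the sales so far in a period. The total sold must lie in $Y$ whenever each agent $n$ is offered $\pi(z_n)$ for some $z_n\ge b_{n-1}$. The closing state is $P=b_N$.*

**Definition 3 (CREDITS).** *Credits of scale $B$ are functions $s_n:Z\to[0,Bd/C]$ that always satisfy $\sum_n s_n(z_n)\le B$. The function $s_n$ is determined by the past and agent $n$'s type, before $z_n$ is drawn.*

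The *utility credits* $s_n(z)=v_n^*(\pi(z))$ have scale $B=UC$. We use them everywhere except in Section 4.2.

**Definition 4 (TESTS).** *A test $f$ consists of a function $\varphi_f:Z\to[0,1]$ and a rule that selects at most one arrival per period. The rule decides on arrival, using the past and any public label, but not the current type or price. Test families $\mathcal F$ are finite and closed under $\varphi\mapsto1-\varphi$.*

Let $K_f$ count the periods in which $f$ selects an arrival $n$, and let $\mathrm{err}_f$ be the sum of $\varphi_f(P)-\varphi_f(z_n)$ over those periods. The $2NG$ *position tests* each select a fixed position and use the indicator of one state or of its complement.

**Algorithm 1** Closing-Price Mechanism (CPM)

1. **Inputs:** a ladder, credits of scale $B$, tests $\mathcal F$, and $\lambda\in(0,\frac12]$.
2. **Initialization:** $\eta=\xi C/(Bd)$, and $\omega_f=1/|\mathcal F|$ for each test.
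3. **For** each period, reset the ladder, and **for** $n=1,\dots,N$:
   - Form the hint $F_n=B\lambda\sum_{f\text{ selects }n}\omega_f\varphi_f$.
   - Draw $z_n$ from the distribution
   $$q_n(z)\propto\mathbf 1[z\ge b_{n-1}]\exp\Big(\eta\sum_{i<n}s_i(z)+\eta\sum_{i\le n}F_i(z)\Big),$$
   where the sums run over the current period.
   - Post $\pi(z_n)$, sell the demanded bundle, record $s_n$, and compute $b_n$.
4. **After** each period, multiply $\omega_f$ by $1+\lambda(\varphi_f(P)-\varphi_f(z_n))$ for each test $f$ that selected an arrival $n$.

The hint favors prices that a position has seen less often than they have closed a period. The credits favor prices that would have served this period's earlier agents well. Write $D=\sum_n\big(s_n(P)-s_n(z_n)\big)$ for the credit lost in a period relative to its closing state.

**Lemma 1 (FORECASTING THE CLOSING STATE).** *Against every adversary with agents of size at most $d$, CPM satisfies the following.*

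*(i) $\mathbb E\sum_kD_k\le B(2\xi K+1)$.*

*(ii) For any $\delta\in(0,1)$, with probability at least $1-\delta$, every test has*
$$|\mathrm{err}_f|\le\lambda K_f+\lambda^{-1}\ln(4K|\mathcal F|/\delta).$$

*(iii) With the position tests and $\lambda=\sqrt{\ln(8KNG)/K}\le\frac12$, we have $\mathbb E[\Gamma]\le2G\lambda$.*

Part (ii) also covers individuals. A test may select a given driver whenever she appears, at whatever position. On the days she attends, her prices then match the closing prices on average, as measured by each test function. This bound does not depend on $T$ or $N$ except through $\ln|\mathcal F|$.

We say that CPM *attains* $\alpha$ if, for some ladder and credits, and for all tests, all $\lambda$ and all such adversaries,
$$\mathbb E\sum_k(\mathrm{OPT}_k-\alpha W_k)\le O\big(\alpha UC(\xi K+1)\big), \tag{3}$$
with an absolute constant. By Lemma 1(iii), this implies $\alpha_{\rm fair}\le\alpha$.

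### 3.2 Optimal Design of the Ladder

We build a ladder from an arbitrary online algorithm $A$. Replacing its allocations by their expectations preserves feasibility and cannot reduce expected welfare, so we take $A$ to be deterministic.

Set $\tau=Ud/C$, $J=\lfloor(U-L)/\tau\rfloor$ and $\rho_j=L+j\tau$, so that $\rho_J\le U<\rho_{J+1}$. For each slot $t$, prepare a list of fictitious agents, called *probes*, in blocks $0,\dots,J$. Block $j$ has $\lceil C/d\rceil$ probes, each wanting up to $d$ units of slot $t$ at unit value $\rho_j$.

Start a fresh copy of $A$ in each period. Let $a$ be its total allocation to probes, $u$ the total sold to real agents, and $j_t$ the number of completed blocks in list $t$. At the start of the period and after each real agent, *restock*:

> While some slot $t$ has $a_t<u_t+d$ and $j_t\le J$, feed $A$ the next probe in list $t$.

The *probe ladder* has states $Z=\{0,\dots,J+1\}^T$, base state $(j_t)_t$ after restocking, and prices $\rho(z)=(\rho_{z_t})_t$. Let $H$ be the sequence of probes fed during the period, and $A(H)$ the welfare of $A$ on it.

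**Lemma 2.** *The probe ladder is a ladder, and in every period*
$$\sum_n\rho(z_n)\cdot x_n-g(u)\ge A(H)-2dTU. \tag{4}$$
*Feasibility and (4) also hold if slots at level $0$ are posted at other prices.*

**Theorem 1 (NO VALUE FLOOR).** *Under Assumptions 1–3 with $L=0$, if some online algorithm is $\alpha$-competitive, then CPM attains $\alpha$.*

The two terms of (2) are paid for separately. The supplier's profit covers $g^*$ at the closing price, because every unit is sold for at least the value at which $A$ released it. The agents' utilities cover the other term, by Lemma 1(i).

**Theorem 2 (LOWER BOUND).** *Under Assumptions 1–3, $\alpha_{\rm fair}\ge\alpha^*$. Consequently, $\alpha_{\rm fair}=\alpha^*$ when $L=0$.*

**Remark 1 (CONNECTION TO EXISTING RESULTS).** *For one resource with cost $y^2$ and $C\ge U/2$, increasing prices give ratio $4$ [Huang and Kim, 2015]. The best static price gives $1+2\ln(U/L)$ in the large-supply limit [Sun et al., 2024], which diverges as $L\to0$. Theorem 1 gives a fair mechanism with ratio $4$.*

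## 4 Extensions to CNP Regularizers with a Value Floor

With a positive soft cap, a finite ratio requires $L>0$. The floor creates a new difficulty. An agent of value $L$ has zero utility at price $L$, so utility credits do not register the loss when she is turned away.

Let $R'$ be the left derivative of $R$, with $R'(0)=0$. Call $A$ *trimmed* if each unit it allocates to a probe has value at least $R'(r)$, where $r$ is the total allocation at that unit. Appendix D shows that any algorithm can be trimmed without reducing its welfare on probes.

### 4.1 CPM with Resource Constraints

We price slots at level $0$ at approximately marginal cost. Add a coordinate $i\in\{0,\dots,\lfloor L/\tau\rfloor\}$ to the states of the probe ladder, with base value $\lfloor\min\{L,R'(|a|)\}/\tau\rfloor$. A slot at level $j\ge1$ still costs $\rho_j$, while a slot at level $0$ costs $i\tau$.

**Theorem 3 (CNP WITH RESOURCE CONSTRAINTS).** *Under Assumptions 1–3, let $g$ be a CNP regularizer with any per-step capacities. If some online algorithm is $\alpha$-competitive, then CPM attains $\alpha+1$. Hence $\alpha^*\le\alpha_{\rm fair}\le\alpha^*+1$.*

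When only the per-step capacities matter, we can use the pricing function of [Ma and Simchi-Levi, 2020] as the ladder.

**Proposition 1 (CAPACITIES ONLY).** *Under Assumptions 1–3 with $L>0$, let $g=0$ on $Y=\prod_t[0,c_t]$, where $c_t>0$ and $C=\sum_tc_t$. Then CPM attains the solution $\alpha>1$ of*
$$\ln\frac{\alpha}{\alpha-1}+\frac{\ln(U/L)}{\alpha}=1.$$

[Ma and Simchi-Levi, 2020] show that no online algorithm has a smaller ratio for all $T$ when agents may want arbitrary sets of slots. In that worst case, fairness is again free.

### 4.2 Case Study: A Single Resource

For $T=1$, write $g=R$ on $Y=[0,C]$. We use the original probe ladder, break ties toward the largest bundle, and adjust the credits to account for demand at price $L$.

**Lemma 3.** *Let $T=1$, $\alpha\ge1$ and $\gamma\in[0,1]$, with $(1+\gamma)^2\le4\alpha\gamma$. Suppose a trimmed algorithm satisfies*
$$\alpha A(H)\ge g^*(\rho_j)+\gamma g^*(L) \tag{5}$$
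*for each $j\le J$ and each prefix $H$ of the probe list containing all of block $j$. Then CPM attains $\alpha$.*

**Theorem 4 (SINGLE RESOURCE).** *Under Assumptions 1–3, let $T=1$ and $L>0$.*

*(i) If some online algorithm is $\alpha$-competitive, then CPM attains $4\alpha^2/(4\alpha-1)$. Hence $\alpha_{\rm fair}\le\alpha^*+\frac13\le\frac43\alpha^*$.*

*(ii) If $R=0$ on $[0,C]$ and $L<U$, then $\alpha_{\rm fair}$ is given by (1), and CPM attains it.*

As $U/L\to1$, (1) tends to $\frac43$ while $\alpha^*\to1$, so both constants in (i) are best possible. The loss arises because days that sell out force high prices at late positions. Fairness then requires equally frequent high prices at early positions, before the mechanism can tell whether the day will be quiet.

### 4.3 A Single Period

**Corollary 1 (KNOWN CORRELATED ARRIVALS).** *Suppose CPM attains $\alpha$. For every known, finitely supported distribution over sequences of $N$ agents of size at most $d$, there is a one-period posted-price mechanism whose price vector has exactly the same distribution at all positions and which satisfies*
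$$\alpha\,\mathbb E[W]\ge\mathbb E[\mathrm{OPT}]-O(\alpha UC\xi).$$

**Remark 2 (ONE ADVERSARIAL PERIOD).** *Repetition and prior knowledge cannot both be dropped. Consider one hard cap with $0<L<U$. If a posted-price mechanism keeps the price distributions of all positions within total variation $\varepsilon$ on every one-period instance, then its competitive ratio is at least $1/\varepsilon$, even for arbitrarily small agents.*

## 5 Conclusion and Future Work

For small agents in repeated markets, posting forecasts of the closing price removes the advantage of arriving early. It preserves the optimal ratio for all monotone convex regularizers when $L=0$, and adds at most one for CNP regularizers when $L>0$.

Several questions remain. We do not handle large agents, or recurring agents who misreport to influence later periods. CPM uses reported valuations and not only purchases. Given $A$, its running time and the number of periods needed in Lemma 1(iii) are polynomial for fixed $T$, but exponential in $T$. Finally, the worst additive cost of fairness for CNP regularizers lies between $\frac13$ and $1$, and its exact value is open.

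## References

[Alaviyar *et al.*, 2025] S. Alaviyar, F. Zargari, J. Tyler, Y. R. Li, and X. Tan. Cap-and-penalize: Competitive mechanisms for multi-phase regularized online allocation. *IJCAI*, 2025.

[Aminian *et al.*, 2026] M. R. Aminian, R. Niazadeh, and P. Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532, 2026.

[Arsenis and Kleinberg, 2022] M. Arsenis and R. Kleinberg. Individual fairness in prophet inequalities. arXiv:2205.10302, 2022.

[Awerbuch *et al.*, 2003] B. Awerbuch, Y. Azar, and A. Meyerson. Reducing truth-telling online mechanisms to online optimization. *STOC*, 2003.

[Azar *et al.*, 2016] Y. Azar, N. Buchbinder, T.-H. H. Chan, et al. Online algorithms for covering and packing problems with convex objectives. *FOCS*, 2016.

[Buchbinder *et al.*, 2014] N. Buchbinder, K. Jain, and M. Singh. Secretary problems via linear programming. *Mathematics of Operations Research*, 2014.

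[Chakrabarty *et al.*, 2008] D. Chakrabarty, Y. Zhou, and R. Lukose. Online knapsack problems. *WINE*, 2008.

[Foster and Vohra, 1998] D. Foster and R. Vohra. Asymptotic calibration. *Biometrika*, 1998.

[Freund and Schapire, 1997] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[Huang and Kim, 2015] Z. Huang and A. Kim. Welfare maximization with production costs: A primal dual approach. *SODA*, 2015.

[Kesselheim *et al.*, 2026] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.

[Ma and Simchi-Levi, 2020] W. Ma and D. Simchi-Levi. Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios. *Operations Research*, 2020.

[Rakhlin and Sridharan, 2013] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

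[Sion, 1958] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

[Sun *et al.*, 2024] B. Sun, H. Nekouyan Jazi, X. Tan, and R. Boutaba. Static pricing for online selection problem and its variants. arXiv:2410.07378, 2024.

[Tan *et al.*, 2020] X. Tan, B. Sun, A. Leon-Garcia, Y. Wu, and D. H. K. Tsang. Mechanism design for online resource allocation: A unified approach. *ACM SIGMETRICS*, 2020.

[Vovk *et al.*, 2005] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

## A Proof of Lemma 1

**Within a period.** Write $q_n[\psi]=\sum_zq_n(z)\psi(z)$. Let $S_n=\sum_{i\le n}(s_i+F_i)$, $Z_0=Z$ and $Z_n=\{z:z\ge b_{n-1}\}$. Define
$$\Omega_n=\sum_{z\in Z_n}e^{\eta S_n(z)},\qquad\Omega_n^-=\sum_{z\in Z_n}e^{\eta(S_{n-1}(z)+F_n(z))}.$$
Then $\Omega_0=G$, and $\Omega_n^-$ is the normalizer of $q_n$. Since $0\le\eta s_n\le\xi\le1$ and $e^x\le1+x+x^2$ on $[0,1]$,
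$$\Omega_n/\Omega_n^-=q_n[e^{\eta s_n}]\le\exp\big(\eta(1+\xi)q_n[s_n]\big).$$
Since $Z_n\subseteq Z_{n-1}$, Jensen's inequality gives
$$\Omega_{n-1}/\Omega_n^-\ge q_n[e^{-\eta F_n}]\ge\exp(-\eta q_n[F_n]).$$
Also $\Omega_N\ge e^{\eta S_N(P)}$, because $P\in Z_N$. Telescoping yields, on every run,
$$\sum_n(s_n+F_n)(P)\le\frac{\ln G}{\eta}+\sum_nq_n[s_n+F_n]+\xi\sum_nq_n[s_n].$$
The choice of $\xi$ gives $(\ln G)/\eta\le\xi B$. Both $s_n$ and $F_n$ are fixed before $z_n$ is drawn, and $\sum_ns_n(z_n)\le B$. Taking expectations,
$$\mathbb E\Big[D+\sum_n\big(F_n(P)-F_n(z_n)\big)\Big]\le2\xi B. \tag{6}$$

**Across periods.** Let $V_k=\sum_f\omega_f$ after period $k$, so $V_0=1$. By the update rule, the sum of hint terms in (6) equals $B(V_k-V_{k-1})$. Therefore
$$\mathbb E\sum_kD_k+B(\mathbb E[V_K]-1)\le2\xi BK.$$
As $V_K>0$, this proves (i). As $D_k\ge-B$, it also gives $\mathbb E[V_K]\le1+3K\le4K$.

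Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, the final weights satisfy
$$\ln V_K\ge\ln\omega_f\ge-\ln|\mathcal F|+\lambda\,\mathrm{err}_f-\lambda^2K_f.$$
Complementing a test negates its error. Hence every test has
$$|\mathrm{err}_f|\le\lambda K_f+\lambda^{-1}\ln(|\mathcal F|V_K).$$
Markov's inequality for $V_K$ proves (ii).

For (iii), Jensen's inequality gives $\mathbb E\max_f|\mathrm{err}_f|\le2\lambda K$. Comparing each position with the closing state shows that the frequencies of any state at two positions differ by at most $2\max_f|\mathrm{err}_f|/K$. Prices are functions of states, so $\Gamma\le G\max_f|\mathrm{err}_f|/K$. ∎

## B Proofs of Lemma 2 and Theorem 1

**Lemma 2.** After restocking, each slot has $a_t\ge u_t+d$ or $j_t=J+1$. In the second case its posted price exceeds $U$, and the agent buys none of it. Thus $u\le a$ throughout. Since $a\in Y$ and $g$ is nondecreasing, $u\in Y$ and $g(u)\le g(a)$. A probe is fed only when $a_t<u_t+d$, so $a_t<u_t+2d$ throughout. The base state never decreases.

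In each slot, match the units sold with the units allocated to probes, in chronological order. A unit of slot $t$ sold to agent $n$ is matched to a probe fed before her arrival. That probe has value at most $\rho_{j_t}\le\rho_{z_{n,t}}$, where $j_t$ is the base level at her arrival. At most $2dT$ probe units remain unmatched, each of value at most $U$. This proves (4). The argument never uses the price posted at level $0$. ∎

**Theorem 1.** Use the probe ladder with utility credits. Let $\Pi$ be the left side of (4), which is the supplier's profit. Then $W=\sum_ns_n(z_n)+\Pi$.

Choose $y$ attaining $g^*(\rho(P))$. Since $\rho_0=0$ and $g$ is nondecreasing, we may take $y_t=0$ wherever $P_t=0$. For every other slot, $H$ contains a full block with total demand at least $C$ and unit value $\rho_{P_t}-\tau$. Selling $y$ to these blocks shows
$$g^*(\rho(P))\le\mathrm{OPT}(H)+\tau C\le\alpha(\Pi+2dTU)+\tau C.$$
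Apply (2) at $\rho(P)$. Since $\alpha\ge1$ and credits are nonnegative,
$$\mathrm{OPT}\le D+\sum_ns_n(z_n)+g^*(\rho(P))\le D+\alpha W+2\alpha dTU+\tau C.$$
Now $\tau C=Ud$ and $dT\le C\xi$. Summing over periods and using Lemma 1(i) proves (3). ∎

## C Proof of Theorem 2

This is a standard minimax argument. Fix $1\le\alpha<\alpha^*$. A deterministic algorithm specifies a feasible bundle for the last agent of each finite sequence. By Tychonoff's theorem, these algorithms form a compact convex set in the product topology. For each instance $I$, the function $A\mapsto\mathrm{OPT}(I)-\alpha A(I)$ is continuous and convex.

Every $A$ makes one of these functions positive. By compactness, there are finitely many instances and an $\varepsilon_0>0$ such that, for every $A$, one of the corresponding functions is at least $\varepsilon_0$. The minimax theorem for continuous convex-concave functions on compact convex sets [Sion, 1958] gives a distribution on these instances with $\mathbb E[\mathrm{OPT}-\alpha W]\ge\varepsilon_0$ for all deterministic algorithms. Averaging allocations extends this to randomized algorithms.

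Given $d$, replace every agent $(X,v)$ by $m$ consecutive copies of $(X/m,v(m\,\cdot)/m)$, with $m$ large enough that all sizes are at most $d$. By concavity, merging the copies' bundles gives a bundle in $X$ of at least the same total value. Dividing a bundle equally preserves its value. Thus OPT is unchanged, and the gap $\varepsilon_0$ persists for online algorithms.

Pad the instances to a common length and draw the periods independently. Conditional on earlier periods, any mechanism is an online algorithm for the current period. Definition 1 therefore fails for $\varepsilon<\varepsilon_0$. ∎

## D Proofs of Theorem 3 and Proposition 1

**Trimming.** Simulate $A$, and give each probe the longest initial part of its allocation on which marginal cost, evaluated at the trimmed total, is at most its value. Suppose $A$ gives $x$ to a probe of value $\rho$, when its total is $y$ and the trimmed total is $y'\le y$. The trimmed algorithm gains
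$$\max_{0\le x'\le x}\{\rho x'-R(y'+x')+R(y')\}\ge\rho x-R(y+x)+R(y),$$
by convexity. So it is feasible and at least as good on every probe sequence.

**Theorem 3.** Use a trimmed $A$, the ladder of Section 4.1, and utility credits. We prove three bounds.

*Step 1: $W\ge A(H)-2dTU$.* Let $x'$ be the restriction of $x_n$ to the slots offered at level $0$. The agent weakly prefers $x_n$ to $x'$, and $v_n(x')\ge L|x'|$. Hence
$$v_n(x_n)\ge v_n(x')+\pi(z_n)\cdot(x_n-x')\ge\rho(z_n)\cdot x_n.$$
Now apply (4).

*Step 2: $\sum_ns_n(z_n)\le W+\tau C$.* Index probe units by their position $r$ in $A$'s total allocation, and use the matching from Lemma 2. Consider a sold unit matched to position $r$.

If it was offered at a positive level, its price is at least the probe's value, and so at least $R'(r)$. If it was offered at level $0$, the probe's value is $L$. Then $R'(r)\le\min\{L,R'(|a|)\}$ at the time of sale, so the price is at least $R'(r)-\tau$.

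The matched positions have measure $|u|$, and $R'$ is nondecreasing. Total payments are therefore at least $R(|u|)-\tau C$, which gives the bound.

*Step 3: $g^*(\pi(P))\le\mathrm{OPT}(H)+\tau C$.* Let $S$ be the set of slots that close at level $0$. They share a price $p_0\le\min\{L,R'(|a|)\}$, and all other prices are at least $L$. Among maximizers $y$ for $g^*(\pi(P))$, choose one minimizing $y(S)=\sum_{t\in S}y_t$.

Suppose $y(S)>a(S)$. If $|y|>|a|$, slightly reducing $y(S)$ saves at least $p_0$ per unit in cost. If $|y|\le|a|$, some $t\notin S$ has $y_t<a_t\le c_t$, and we can move a little mass from $S$ to $t$. Neither change lowers the objective, contradicting the choice of $y$.

Thus $y(S)\le a(S)$. The probes already fed in $S$ can absorb a total of $y(S)$, within the slot capacities, at value $L\ge p_0$. Each other slot has a full block at its closing price minus $\tau$. The cost depends only on the total, so Step 3 follows.

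Combining (2), the three steps and $\mathrm{OPT}(H)\le\alpha A(H)$ gives
$$\mathrm{OPT}\le D+(\alpha+1)W+2\alpha dTU+2\tau C.$$
Lemma 1(i) completes the proof. ∎

**Proposition 1.** Let $\psi(p)=\alpha p+(\alpha-1)(L-p)^+$, which is positive and increasing. Define $\phi_t$ by $c_t\phi_t'=\psi(\phi_t)$ and $\phi_t(0)=0$. The equation for $\alpha$ says $\int_0^U dp/\psi(p)=1$, so $\phi_t(c_t)=U$.

Take as states the price vectors whose entries are multiples of $\tau$ in $[0,U+\tau]$. The base price of slot $t$ is the least multiple strictly above $\phi_t(\min\{u_t+d,c_t\})$. It exceeds $U$ when $u_t+d\ge c_t$, so this is a ladder.

An agent could buy only the part of $x_n$ priced below $L$. Hence $s_n(z_n)\ge\sum_t(L-\pi_t(z_n))^+x_{n,t}$, and
$$\alpha W-\sum_ns_n(z_n)\ge\sum_{n,t}\psi(\pi_t(z_n))x_{n,t}\ge\sum_t\int_0^{u_t}\psi(\phi_t(y))\,dy=\sum_tc_t\phi_t(u_t).$$
Since $c_t\phi_t'\le\alpha U$, the last sum is at least $\sum_tc_t\pi_t(P)-\alpha dTU-\tau C$. As $g^*(\pi(P))=\sum_tc_t\pi_t(P)$, inequality (2) and Lemma 1(i) give (3). ∎

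## E Proofs of Lemma 3 and Theorem 4

**Lemma 3.** Define
$$h(y)=\max_{0\le y'\le\min\{y,C\}}\{Ly'-R(y')\}.$$
This function is concave, nondecreasing and $L$-Lipschitz, and it is at most $g^*(L)$. Let $d_n$ be agent $n$'s size, and set
$$e_n=h(d_1+\dots+d_n)-h(d_1+\dots+d_{n-1}).$$
Then $0\le e_n\le Ld$ and $\sum_ne_n\le g^*(L)\le LC$.

Write $\chi=\mathbf 1[P=0]$, $\chi_n=\mathbf 1[z_n=0]$, $\theta_n=q_n(0)$ and $\kappa_n=1+\gamma-\alpha\theta_n$. Use the credits
$$s_n(z)=v_n^*(\rho_z)+e_n\big(\alpha+\kappa_n\mathbf 1[z=0]\big).$$
Since $-\alpha\le\kappa_n\le2$, they have scale $B=(\alpha+3)UC$. Let $\Pi$ be the supplier's profit.

*Case $P\ge1$.* By (4) and (5) with $j=P-1$,
$$g^*(\rho_P)\le g^*(\rho_{P-1})+\tau C\le\alpha\Pi-\gamma\sum_ne_n+2\alpha dU+\tau C.$$
We insert this into (2) at price $\rho_P$.

*Case $P=0$.* The offline solution allocates at most $\sum_nd_n$, so
$$\mathrm{OPT}\le\sum_nv_n^*(L)+\sum_ne_n.$$
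All probes fed have value $L$, and $A$ is trimmed. Thus $R'\le L$ on $[0,u]$, which gives $\Pi\ge Lu-R(u)=h(u)$. An agent offered price $L$ buys $d_n$, and earlier sales total at most $\sum_{i<n}d_i$. By concavity, her purchase raises $h$ by at least $e_n$. Hence $\Pi\ge\sum_n\chi_ne_n$.

*Combining the cases.* Since $\alpha W\ge\sum_nv_n^*(\rho_{z_n})+\alpha\Pi$, in both cases
$$\mathrm{OPT}-\alpha W\le\sum_n\big(v_n^*(\rho_P)-v_n^*(\rho_{z_n})\big)+\sum_ne_n\big[\chi(1-\alpha\chi_n)-\gamma(1-\chi)\big]+2\alpha dU+\tau C.$$
The expression in square brackets equals
$$\kappa_n(\chi-\theta_n)+\alpha\chi(\theta_n-\chi_n)-\big(\alpha\theta_n^2-(1+\gamma)\theta_n+\gamma\big).$$
We bound these three terms in turn.

- The numbers $e_n$, $\kappa_n$ and $\theta_n$ are fixed before $z_n$ is drawn. So $e_n\kappa_n(\chi-\theta_n)$ has the same expectation as $e_n\kappa_n(\chi-\chi_n)$. Together with the utility differences, these terms contribute $\mathbb E[D]$.
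- The sum $Q=\sum_ne_n(\theta_n-\chi_n)$ has martingale increments, so $\mathbb E[Q^2]\le\mathbb E\sum_ne_n^2\le L^2dC$. Hence $\mathbb E[\alpha\chi Q]\le\alpha L\sqrt{dC}\le\alpha UC\xi$.
- The subtracted quadratic is nonnegative, because $(1+\gamma)^2\le4\alpha\gamma$.

Thus $\mathbb E[\mathrm{OPT}-\alpha W]\le\mathbb E[D]+O(\alpha UC\xi)$, and Lemma 1(i) gives (3). ∎

**Theorem 4(i).** Trim the given algorithm. Set $\gamma=1/(4\alpha-1)$ and $\alpha'=(1+\gamma)\alpha=4\alpha^2/(4\alpha-1)$, so that $(1+\gamma)^2=4\alpha'\gamma$. If $H$ contains block $j$, then
$$\alpha'A(H)\ge(1+\gamma)\mathrm{OPT}(H)\ge(1+\gamma)g^*(\rho_j)\ge g^*(\rho_j)+\gamma g^*(L).$$
Lemma 3 applies with $\alpha'$. Finally, $\alpha'-\alpha=\alpha/(4\alpha-1)\le\frac13$.

**Theorem 4(ii), upper bound.** Let $\bar\alpha$ be the right side of (1), and $\gamma=\bar\alpha-1-\ell\in(0,\frac13)$. This $\gamma$ solves $3\gamma^2+(2+4\ell)\gamma=1$, which is equivalent to $(1+\gamma)^2=4\bar\alpha\gamma$.

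Let $A$ serve block $j$ until its total reaches $C-(C/\bar\alpha)\ln(U/\rho_j)$. This is feasible, and it is trimmed because $R=0$. Its total after block $0$ is $C(1+\gamma)/\bar\alpha$. After block $j$,
$$\bar\alpha A(H)\ge(1+\gamma)LC+C\sum_{i=1}^j\rho_i\ln\frac{\rho_i}{\rho_{i-1}}\ge C\rho_j+\gamma LC.$$
This is (5), so CPM attains $\bar\alpha$.

**Theorem 4(ii), lower bound.** Let $\alpha$ have the property in Definition 1. Fix $\zeta\in(0,1)$ and an integer $m\ge1$, and put $r=(U/L)^{1/m}$. Given $\varepsilon\in(0,1)$ and the corresponding $d$, choose integers $M\ge C/d$ and $M'\ge M/\varepsilon$.

Periods are independent, and all non-null agents are linear with size $C/M$. Stage $0$ has $M$ agents of value $L$. Each stage $i=1,\dots,m$ has $M'$ positions. The *live* stages form a random initial segment, with stage $i\ge1$ live with probability $\zeta r^{-i}$. A live stage $i$ has agents of value $Lr^i$, and the other stages have null agents. Then
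$$\mathbb E[\mathrm{OPT}]=LC\big(1+\zeta m(1-1/r)\big).$$

Take probabilities and expectations in a uniformly random period. If stage $1$ is live, at most $M$ of its positions are offered a price at most $L$, since each such agent buys $C/M$. Some position in stage $1$ therefore sees such a price with probability at most $1-\zeta/r+\varepsilon$. As $\mathbb E[\Gamma]\le\varepsilon$, every position in stage $0$ sees one with probability at most $1-\zeta/r+2\varepsilon$. Expected sales in stage $0$ thus satisfy
$$y_0\le C(1-\zeta/r+2\varepsilon).$$

Let $y_i$ be the expected sales in stage $i$ given that it is live. The mechanism is online, so $y_0,\dots,y_m$ are also the expected sales given that all stages are live. Hence $\sum_{i\ge0}y_i\le C$, and
$$\mathbb E[W]=Ly_0+\zeta L\sum_{i\ge1}y_i\le L\big(\zeta C+(1-\zeta)y_0\big).$$
Insert these bounds into $\mathbb E[\mathrm{OPT}-\alpha W]\le\varepsilon$. Letting $\varepsilon\to0$ and then $m\to\infty$ gives
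$$\alpha(1-\zeta+\zeta^2)\ge1+\zeta\ell.$$
With $\theta=1-\zeta$, we have
$$\bar\alpha(1-\zeta+\zeta^2)-1-\zeta\ell=\bar\alpha\theta^2-(1+\gamma)\theta+\gamma.$$
This vanishes at $\theta=(1+\gamma)/(2\bar\alpha)\in(0,1)$. That choice yields $\alpha\ge\bar\alpha$. ∎

## F Proofs of Corollary 1 and Remark 2

**Corollary 1.** Use CPM with the parameters of Lemma 1(iii) and a fixed tie-breaking rule. Choose $k$ uniformly from $\{1,\dots,K\}$, simulate $k-1$ periods on independent samples, and run period $k$ on the real agents. The price distributions at any two positions are within total variation $\mathbb E[\Gamma]$, which tends to $0$ as $K\to\infty$. By (3), $\mathbb E[\mathrm{OPT}-\alpha W]\le O(\alpha UC(\xi+1/K))$.

There are finitely many histories and ladder states. Each of these mechanisms is therefore a mixture over one fixed finite set of feasible deterministic posted-price rules. Expected welfare and the price distributions are linear in the mixture. Any limit point as $K\to\infty$ has the stated properties. ∎

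**Remark 2.** Take $M$ agents of value $L$ followed by $M'$ agents of value $U$, all linear with size $C/M$. Some later position sees a price at most $L$ with probability at most $M/M'$. Each of the first $M$ positions therefore sees one with probability at most $\varepsilon+M/M'$.

These first probabilities are unchanged if the later agents are replaced by null agents. On that instance, $\mathbb E[W]\le(\varepsilon+M/M')\,\mathrm{OPT}$. Let $M'\to\infty$. ∎
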